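# Optimal Hypothesis Selection in (Almost) Linear Time: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis selection, we receive samples from an unknown distribution $P$ and must choose, among $n$ known distributions, one whose total variation distance to $P$ is at most $\alpha\cdot\mathsf{OPT}+\epsilon$. Here $\mathsf{OPT}$ is the distance of the best candidate. Aliakbarpour, Bun, and Smith (NeurIPS 2024) proved that the optimal factor $\alpha=3$ is attainable, with probability $1-\delta$, using $O(\log(n/\delta)/\epsilon^2)$ samples and $\tilde O(n/(\delta^3\epsilon^3))$ time.

We give a one-page proof of their theorem in their access model, with the better time bound $\tilde O(n/(\delta\epsilon^2))$. In each round, the algorithm draws a random candidate and a random witness. It deletes the candidates that this witness refutes, and doubles the weights of the witnesses that refute this candidate. The analysis rests on the inequality $(1-p)(1+p)\le 1$.

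## 1 Introduction

Hypothesis selection asks for a member of a finite class $\mathcal H=\{H_1,\dots,H_n\}$ that describes an unknown distribution $P$ almost as well as the best member does. The minimum distance estimate [Yat85, DL01] achieves error $3\,\mathsf{OPT}+\epsilon$ with probability $1-\delta$ from $s=O(\log(n/\delta)/\epsilon^2)$ samples. No smaller factor is possible with a sample size independent of the domain [BKM19, AACS26].

Mahalanabis and Štefankovič [MS08] obtained this guarantee in $O(n^2s)$ time. Aliakbarpour, Bun, and Smith [ABS24] were the first to make the dependence on $n$ almost linear, and later work improved the dependence on $\epsilon$ and $\delta$ (see Table 1). Our concern is the proof:

*How short can a complete argument for $\alpha=3$ in almost linear time be?*

We show that one expectation calculation and a binary search suffice.

Table 1: Algorithms with $\alpha=3$. Each draws $s=O(\log(n/\delta)/\epsilon^2)$ samples from $P$.

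| Result | Time | Additional requirement |
|---|---|---|
| [DL01] | $O(n^3s)$ | |
| [MS08] | $O(n^2s)$ | |
| [ABS24] | $\tilde O(ns/(\delta^3\epsilon))$ | |
| [AACS26] | $\tilde O(ns/\delta)$ | Stated for $\delta>1/n$ |
| [Zou26, AAC+26] | $O(ns)$ | Samples and density values of the $H_i$ |
| This work: Algorithm 1 | $\tilde O(ns/\delta)$ | |

**Comparison with earlier proofs.** The algorithm of [ABS24] sorts candidates into buckets and searches for *prompting* hypotheses, which eliminate a large share of a bucket. Its proof needs a statistical test for this property, bounds on both error types of the test, and an account of the restarts. The faster algorithm of [AACS26] uses degree estimates and two procedures for finding a prompting hypothesis. Our algorithm never searches for a prompting hypothesis and never estimates how many candidates a hypothesis eliminates, so these steps disappear.

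The most recent proofs [Zou26, AAC+26] run multiplicative weights on the pointwise weighted median of the densities. They combine fractional tie-breaking, importance sampling of an unnormalized measure, a regret bound, and martingale concentration. Their dependence on $\delta$ is logarithmic, which we do not match. However, they sample from the $H_i$ and evaluate their densities, which the three query types of [ABS24] do not provide. Our proof needs none of these four tools. Once the usual empirical estimates are fixed, its only probabilistic tools are independence, linearity of expectation, and Jensen's inequality.

### 1.1 Problem setup

Let $P,H_1,\dots,H_n$ be distributions on a domain $\mathcal X$, and let $\mathsf{OPT}:=\min_i\|H_i-P\|_{\mathrm{TV}}$. As in [DL01, ABS24], an algorithm may do each of the following at unit cost:

1. Draw a sample from $P$.
2. Test whether the densities satisfy $H_i(x)<H_j(x)$, for given $i$, $j$, and $x$.
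3. Obtain the mass that a hypothesis assigns to a Scheffé set (defined in Section 2).

Arithmetic operations and uniform draws from a range of integers also have unit cost. Remark 4 accounts for the lengths of the integers involved.

**Definition 1.1** (Proper learner). *An algorithm is an $(\alpha,\epsilon,\delta)$-proper learner if, for all $P$ and $\mathcal H$, its output $\hat H\in\mathcal H$ satisfies $\|\hat H-P\|_{\mathrm{TV}}\le\alpha\cdot\mathsf{OPT}+\epsilon$ with probability at least $1-\delta$.*

### 1.2 Main theorem

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$. There is a $(3,\epsilon,\delta)$-proper learner that draws $s=O(\log(n/\delta)/\epsilon^2)$ samples and has worst-case running time $\tilde O(ns/\delta)=\tilde O(n/(\delta\epsilon^2))$.*

This implies the main theorem of [ABS24], their Theorem 2. Its formal version, their Theorem 5, assumes only query access to approximate semi-distances. That version follows from our Theorem 3 in Appendix A.

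**Remark 2.** *Up to logarithmic factors, the time bound in Theorem 1 is that of [AACS26]. Our contribution is the algorithm and its proof. We do not treat the separate $\alpha=4$ algorithm of [ABS24].*

### 1.3 Other related work

Our update rule comes from the literature on matrix games. Grigoriadis and Khachiyan [GK95] solve such games in sublinear time by sampling strategies and updating weights multiplicatively. Koufogiannakis and Young [KY14] couple two such updates for packing and covering programs, using the product of the two total weights as a potential. The calculation in Lemma A.1 is their potential argument for a Boolean matrix, with the update factors pushed to the extreme values $0$ and $2$. Doubling the weights of violated constraints is also familiar from Clarkson's algorithm [Cla95]. To our knowledge, the application of this argument to hypothesis selection is new.

From [ABS24] we take the goal: either refute every candidate, or find a random candidate that the optimal hypothesis is unlikely to refute. Working at one threshold at a time follows [AACS26] and the binary search in the $\alpha=4$ algorithm of [ABS24].

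For private selection in almost linear time, see [ASSW25]. For fast improper learners with $\alpha=2$, see [KST26, AAC+26].

## 2 Preliminaries

**Notation:** We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. The total variation distance is $\|Q-Q'\|_{\mathrm{TV}}=\sup_S|Q(S)-Q'(S)|$. The notation $\tilde O$ hides factors polylogarithmic in $n/(\epsilon\delta)$.

**Scheffé sets:** For $i\le j$, let $\mathcal S_{i,j}=\mathcal S_{j,i}:=\{x: H_i(x)<H_j(x)\}$. Scheffé's identity (see [DL01]) states that

$$\|H_i-H_j\|_{\mathrm{TV}}=|H_i(\mathcal S_{i,j})-H_j(\mathcal S_{i,j})|. \tag{1}$$

**The optimal hypothesis:** Throughout, $i^*$ is a fixed index with $\|H_{i^*}-P\|_{\mathrm{TV}}=\mathsf{OPT}$.

**Semi-distances:** For $i,j\in[n]$, let $w_j(H_i):=|H_i(\mathcal S_{i,j})-P(\mathcal S_{i,j})|$.

**Refined access model:** Our algorithm sees the distributions only by querying entries of a fixed table of estimates $\hat w_j(H_i)\in[0,1]$. We call the table *accurate* if

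$$|\hat w_j(H_i)-w_j(H_i)|\le\epsilon/3\qquad\text{for all } i,j\in[n]. \tag{2}$$

Replacing $P$ by the empirical distribution of $s$ samples gives an accurate table with high probability (Fact B.2). An entry is computed only when it is queried.

## 3 Overview of our techniques

### 3.1 Background: Semi-distances and refutation

Given a threshold $\tau$, we say that the *witness* $j$ **refutes** the *candidate* $i$ if $\hat w_j(H_i)>\tau$. Ignoring estimation error, two classical observations apply (Fact B.1):

- If every candidate is refuted by some witness, then so is $i^*$, and hence $\tau<\mathsf{OPT}$.
- If the witness $i^*$ does not refute $i$, then $\|H_i-P\|_{\mathrm{TV}}\le\tau+2\,\mathsf{OPT}$.

The minimum distance estimate of [MS08] reads all $n^2$ entries to find the smallest threshold at which some candidate is unrefuted. We need only a candidate that is not refuted by the single, unknown witness $i^*$.

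### 3.2 The algorithm with $\alpha=3$

**Doubling and deleting:** We keep a set $A$ of surviving candidates and a weight for each witness. A round draws a uniform candidate $I\in A$ and, independently, a witness $J$ in proportion to its weight. Candidates refuted by $J$ are deleted, and witnesses that refute $I$ have their weights doubled.

**Why this works:** Let $p$ be the probability that $J$ refutes $I$. In expectation, $|A|$ is multiplied by $1-p$ and the total weight by $1+p$. Their product starts at $n^2$ and does not grow in expectation. As long as $A$ is non-empty, this leaves room for only about $2\log_2 n$ doublings of the weight of $i^*$.

After $O(\log(n)/\delta)$ rounds, then, either $A$ is empty or we expect $i^*$ to refute only a $\delta$ fraction of the candidates drawn. A binary search over $\tau$ completes the algorithm. The appendices give the full proof.

## A Almost linear time selection with $\alpha=3$

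Recall that $j$ refutes $i$ at threshold $\tau$ if $\hat w_j(H_i)>\tau$. Set

$$b:=\lceil\log_2(3/\epsilon)\rceil,\qquad T:=\left\lceil\frac{\log_2(1+bn^2)}{\delta}\right\rceil.$$

Lists may contain repeated entries, which we count with multiplicity.

---

**Algorithm 1** SELECT$(\epsilon,\delta)$

1. Set $\ell\leftarrow0$ and $u\leftarrow1$. Let $L$ be any list of $T$ indices from $[n]$.
2. Repeat $b$ times:
   - Set $\tau\leftarrow(\ell+u)/2$ and call DOUBLE-AND-DELETE$(\tau)$.
   - If it returns $\perp$, set $\ell\leftarrow\tau$. Otherwise, set $u\leftarrow\tau$ and let $L$ be the returned list.
3. Output $H_i$ for a uniformly random entry $i$ of $L$.

---

**Algorithm 2** DOUBLE-AND-DELETE$(\tau)$

1. Set $A\leftarrow[n]$, and $y_j\leftarrow1$ for every $j\in[n]$.
2. For $t=1,\dots,T$:
   - Draw $I_t$ uniformly from $A$. Independently, draw $J_t\in[n]$ with $\Pr[J_t=j]$ proportional to $y_j$.
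   - Double $y_j$ for every $j\in[n]$ that refutes $I_t$.
   - Delete from $A$ every $i$ that $J_t$ refutes. If $A$ is now empty, return $\perp$.
3. Return the list $(I_1,\dots,I_T)$.

---

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$. Algorithm 1 makes at most $2nTb=\tilde O(n/\delta)$ queries to the table of estimates and performs $O(nTb)$ other operations. For every accurate table, its output $\hat H$ satisfies $\|\hat H-P\|_{\mathrm{TV}}\le3\,\mathsf{OPT}+\epsilon$ with probability at least $1-\delta$.*

*Proof.* We show that candidates not refuted by $i^*$ at the final threshold $u$ are close to $P$, and that the output is likely to be such a candidate. We then count operations.

**Candidates that $i^*$ does not refute are close to $P$.** If a call at threshold $\tau$ returns $\perp$, then $i^*$ was deleted, so some $j$ refutes it. By (2) and Fact B.1,

$$\tau<\hat w_j(H_{i^*})\le\mathsf{OPT}+\epsilon/3.$$

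Hence $\ell\le\mathsf{OPT}+\epsilon/3$ throughout. At the end, $u=\ell+2^{-b}\le\mathsf{OPT}+2\epsilon/3$. If $i^*$ does not refute $i$ at this threshold $u$, then Fact B.1 and (2) give

$$\|H_i-P\|_{\mathrm{TV}}\le w_{i^*}(H_i)+2\,\mathsf{OPT}\le u+\epsilon/3+2\,\mathsf{OPT}\le3\,\mathsf{OPT}+\epsilon.$$

**Bounding the error probability.** We use the following lemma, proved in Section A.1.

**Lemma A.1.** *Run Algorithm 2 at any fixed threshold. Let $X=0$ if it returns $\perp$, and let $X=2^k$ if it returns a list in which $i^*$ refutes exactly $k$ entries. Then $\mathbf E[X]\le n^2$.*

Let $X_1,\dots,X_b$ be the values of $X$ in the $b$ calls. The threshold of each call is determined by the earlier calls. Conditioning on those and applying the lemma gives $\mathbf E[X_c]\le n^2$ for every $c\in[b]$.

Let $N$ be the number of entries of the final list $L$ that $i^*$ refutes at the final threshold $u$. If $L$ was never replaced, then $u=1$ and $N=0$. Otherwise, $L$ was returned by a call at threshold $u$, so $2^N=X_c$ for some $c$. In both cases $2^N\le1+X_1+\dots+X_b$. By Jensen's inequality,

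$$\mathbf E[N]\le\log_2\mathbf E[2^N]\le\log_2(1+bn^2)\le\delta T.$$

The probability that $i^*$ refutes the entry chosen for output is therefore $\mathbf E[N]/T\le\delta$.

**Running time.** There are at most $Tb$ rounds. Each makes at most $2n$ queries and uses $O(n)$ operations to draw $I_t,J_t$ and update $A$ and $y$. $\square$

*Proof of Theorem 1.* Use the table from Fact B.2, which is accurate with probability at least $1-\delta/2$ and costs $O(s)$ time per query. Run SELECT$(\epsilon,\delta/2)$ and apply Theorem 3 conditionally on the sample. The total error probability is at most $\delta$, and the time is $\tilde O(ns/\delta)$. $\square$

**Remark 4.** *The weights and their sums are integers of $O(T)$ bits. Charging for each bit handled adds $\tilde O(nT^2b)=\tilde O(n/\delta^2)$ to the running time, which remains within the bound of [ABS24].*

### A.1 Proof of Lemma A.1

Let $Y:=\sum_j y_j$ and $\Phi:=|A|\cdot Y$, so that initially $\Phi=n^2$. Condition on the history before some round $t$, and let

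$$p:=\Pr[J_t\text{ refutes }I_t]=\frac1{|A|}\sum_{i\in A}\Pr[J_t\text{ refutes }i]=\frac1Y\sum_{j\in[n]}y_j\Pr[j\text{ refutes }I_t].$$

The first sum is the expected number of deletions, and the second is the expected increase in total weight. Thus the values after the round satisfy $\mathbf E|A'|=(1-p)|A|$ and $\mathbf E[Y']=(1+p)Y$. Since $A'$ depends only on $J_t$ and $Y'$ depends only on $I_t$, they are independent. Therefore

$$\mathbf E[\Phi']=(1-p)(1+p)\,\Phi\le\Phi.$$

If the procedure returns $\perp$, regard $\Phi$ as staying at $0$ for the remaining rounds. By induction, the final value of $\Phi$ has expectation at most $n^2$.

This final value is at least $X$. Indeed, if a list is returned and $i^*$ refutes $k$ of its entries, then $|A|\ge1$ and $Y\ge y_{i^*}=2^k$. $\square$

## B Preliminary facts

Both facts are standard [DL01, MS08].

**Fact B.1.** *For all $i,j\in[n]$, we have $w_j(H_{i^*})\le\mathsf{OPT}$ and $\|H_i-P\|_{\mathrm{TV}}\le w_{i^*}(H_i)+2\,\mathsf{OPT}$.*

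*Proof.* The first bound follows from the definition of total variation distance. By (1) and the first bound,

$$\|H_i-H_{i^*}\|_{\mathrm{TV}}=|H_i(\mathcal S_{i,i^*})-H_{i^*}(\mathcal S_{i,i^*})|\le w_{i^*}(H_i)+w_i(H_{i^*})\le w_{i^*}(H_i)+\mathsf{OPT}.$$

The triangle inequality through $H_{i^*}$ gives the second bound. $\square$

**Fact B.2.** *Let $\hat P$ be the empirical distribution of $s=\lceil 9\ln(2n^2/\delta)/(2\epsilon^2)\rceil$ independent samples from $P$. The table $\hat w_j(H_i):=|H_i(\mathcal S_{i,j})-\hat P(\mathcal S_{i,j})|$ is accurate with probability at least $1-\delta/2$. Each entry can be computed in $O(s)$ time.*

*Proof.* For a fixed set $S$, Hoeffding's inequality gives

$$\Pr\big[|\hat P(S)-P(S)|>\epsilon/3\big]\le2e^{-2s\epsilon^2/9}\le\delta/n^2.$$

There are fewer than $n^2/2$ non-empty Scheffé sets, so a union bound gives (2) with probability at least $1-\delta/2$. Computing an entry takes $s$ density comparisons and one mass query. $\square$
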